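\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assump}{(A.1)}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}_{\bm m}}

\begin{document}

\title{Rate of Convergence of the Bernstein Polynomial Model for Multivariate Density: A Disproof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Guan (2019) state that, under an approximation assumption of order $k$, the maximum likelihood estimate in the $d$-variate Bernstein polynomial model converges at the rate $\log n/n$ in $\chi^2$-divergence and in mean integrated squared error. We show that this statement is false, however the degrees are chosen. Under the same assumption the optimal mean integrated squared error has the exact order $\{(\log n)^{d/2}/n\}^{2k/(2k+d)}$, and the maximum likelihood estimate attains it. For densities bounded away from zero the same rate holds in $\chi^2$-divergence, in the mean and with probability one. The proof of the bounds in the mean is elementary and uses no empirical process theory.
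\end{abstract}

\section{Introduction}
A density on the unit cube can be estimated by fitting a mixture of products of beta densities with integer shapes. This is the Bernstein polynomial model. Its components are known, so the likelihood is concave in the unknown weights. The difficulty in studying the estimate is that the number of weights grows with the sample size $n$.

Vitale \cite{Vitale} used Bernstein polynomials to smooth the empirical distribution. Ghosal \cite{Ghosal} obtained Hellinger rates for Bayes and sieve maximum likelihood (ML) estimates in the univariate model. These rates are nearly parametric when the true density is itself a Bernstein mixture. Kruijer and van der Vaart \cite{KV} obtained faster Bayesian rates for smooth densities by using fewer components, and Rousseau \cite{Rousseau} obtained adaptive rates with more general beta mixtures. Guan \cite{Guan} developed the ML method in one dimension, and Wang and Guan \cite{WG} extended it to $d$ dimensions. The main theorem of \cite{WG} asserts the rate $\log n/n$ for every density that the model of degree $m$ approximates with relative error $\mathcal O(m^{-k/2})$.

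This work began as an attempt to simplify the proof of that theorem. \emph{We do not prove the theorem as stated, because it is false.} Each of its three conclusions fails, and no other estimator achieves the asserted rate either. We prove this, and then prove a corrected version of each conclusion, for the same estimator and with the best possible rate.

The corrected bound has a simple proof based on the first order condition for the maximum. That condition shows that deleting one observation changes the fit very little. It also shows that the ML estimate is everywhere at most a constant times the first iterate of the EM algorithm.

Several ingredients are borrowed. The first order condition is classical \cite{Lindsay}, as is the use of a bounded likelihood ratio in convex models \cite{vdG}. The leave-one-out argument adapts the stability analysis of exp-concave learning \cite{KL,GS}, which is linked to leverage scores in \cite{AG}. Reducing a smooth mixture to a space of low dimension is a familiar device for normal mixtures \cite{GV}. Sharp Hellinger bounds have recently been obtained by entropy methods for mixtures of finitely many known densities \cite{CLMQZ} and for the ML estimate of a normal mixture \cite{WL}. Our lower bound follows the usual Fano scheme \cite{Tsybakov}. We are not aware of an earlier correction of \cite{WG}, or of an earlier statement of the comparison with the EM iterate.

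Section \ref{sec:method} describes the estimator. Section \ref{sec:results} gives the counterexamples and the corrected theorem, and Section \ref{sec:remarks} discusses their scope. All proofs are in the appendices. None of them uses a result of \cite{WG}.

\section{Methodology}\label{sec:method}
\subsection{Notations}
Let $\bm m=(m_1,\ldots,m_d)$ be a vector of positive integers, $m_0=\min_j m_j$ and $K=\prod_j(m_j+1)$. For $\bm 0\le\bm i\le\bm m$ and $\bm t\in[0,1]^d$ put
\[
b_{mi}(t)=\binom mi t^i(1-t)^{m-i},\qquad
b_{\bm i}(\bm t)=\prod_{j=1}^d b_{m_ji_j}(t_j),\qquad
\beta_{\bm i}=Kb_{\bm i}.
\]
Then $\sum_{\bm i}b_{\bm i}=1$ and each $\beta_{\bm i}$ is a density. Integrals are over the unit cube. We write $\|\cdot\|$ for the $L^2$ or Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $a_+=\max(a,0)$. The relation $a_n\asymp a_n'$ means that the ratio is bounded away from $0$ and $\infty$.

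Let $\bm x_1,\ldots,\bm x_n$, $n\ge3$, be independent observations from a density $f$ on $(0,1)^d$. Put $P_nu=n^{-1}\sum_iu(\bm x_i)$ and $Pu=\int uf$. The effective number of parameters will be
\[
J=\prod_{j=1}^d\Big\{1+\min\big(m_j,\sqrt{m_j\log n}\big)\Big\},
\qquad\text{which satisfies}\quad \sqrt K\le J\le K.
\]

\subsection{Maximum Approximate Bernstein Likelihood Estimation}
The model $\F$ is the convex hull of the $\beta_{\bm i}$. It contains the constant $1$, and its members are positive on $(0,1)^d$. The estimate $\hat f=\sum_{\bm i}\hat p(\bm i)\beta_{\bm i}$ is any measurably chosen maximizer of $P_n\log g$ over $g\in\F$. Differentiating along the segment from $\hat f$ to $g$ gives the first order condition
\begin{equation}\label{eq:foc}
P_n(g/\hat f)\le1\qquad\text{for all } g\in\F.
\end{equation}
One step of the EM algorithm, started from equal weights, gives the linear estimate
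\[
\tilde f=\sum_{\bm i}(P_nb_{\bm i})\beta_{\bm i}=\sum_{\bm i}(P_n\beta_{\bm i})b_{\bm i}.
\]

\section{Asymptotic Results}\label{sec:results}
The assumption of \cite{WG}, for a given $k>0$, is the following.
\begin{assump}
There is a constant $C_0$ such that, whenever $m_0$ is large enough, some $g_0\in\F$ satisfies $|g_0-f|\le C_0m_0^{-k/2}f$ on $(0,1)^d$.
\end{assump}
Let $D^2(g)=\int(g-f)^2/f$ be the $\chi^2$-divergence. Theorem 3.2 of \cite{WG} asserts that (A.1), with an integer $k$ and $m_0=\mathcal O(n^{1/k})$, implies:
\begin{itemize}
\item[(a)] with probability one, for large $n$ some maximizer has $D^2(\hat f)<\log n/n$;
\item[(b)] $\E D^2(\hat f)\le\log n/n$;
\item[(c)] $\E\|\hat f-f\|^2\le C\log n/n$.
\end{itemize}
The argument given there takes $m_0\asymp n^{1/k}$. Our counterexamples do not depend on how the condition on $m_0$ is read. The first one disposes of (b).

\begin{proposition}\label{prop:inf}
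The density $f(\bm t)=2t_1$ belongs to every $\F$, and so satisfies (A.1) for every $k$. Nevertheless $\E D^2(\hat f)=\infty$ for all $n$ and $\bm m$.
\end{proposition}

The second shows that excluding zeros of $f$ does not help. Define
\[
\rho_n=\Big\{\frac{(\log n)^{d/2}}{n}\Big\}^{2k/(2k+d)}.
\]

\begin{theorem}\label{thm:lower}
For all $d\ge1$ and $k>0$ there is $c>0$ with the following property. For every sequence of estimators $\check f_n$ there is a density $f$, not depending on $n$, which satisfies (A.1), $1/2\le f\le3/2$, and
\[
\limsup_{n\to\infty}\ \Pr\big(\|\check f_n-f\|^2\ge c\rho_n\big)\ge\tfrac12 .
\]
\end{theorem}

For this $f$ we have $D^2(g)\ge\frac23\|g-f\|^2$, and $n\rho_n/\log n\to\infty$. Hence (a), (b) and (c) all fail for $\hat f$, whatever rule is used to choose the degrees and the maximizer from the data. The word `some' in (a) does not rescue it. If $K\le n$, the values at the sample points almost surely determine a member of $\F$, so strict concavity of the logarithm makes the maximizer unique. This is the case for large $n$ when $k>d$ and all $m_j\asymp n^{1/k}$.

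\begin{rem}
The proof in \cite{WG} applies the law of the iterated logarithm to $\sum_i\{g(\bm x_i)/f(\bm x_i)-1\}$ for a fixed $g$, and then uses the result for all $g$ at once. This is not legitimate when $K$ grows. For example, $f=1$ lies in the relative interior of $\F$, and expansion in an orthonormal basis gives
\[
\E\sup_{g\in\F,\ g\ne1}\frac{[\sum_i\{g(\bm x_i)-1\}]^2}{D^2(g)}=n(K-1),
\]
whereas the proof treats the ratio as $\mathcal O(n\log\log n)$. Remark 3 of \cite{WG} sets aside the classical minimax bound because some H\"older densities violate (A.1). However, that bound needs only densities close to $1$.
\end{rem}

We turn to what is true. Likelihood arguments naturally control distances of Hellinger type, which give little weight to tall narrow peaks. The next lemma controls such peaks.

\begin{lemma}\label{lem:dom}
For every sample in $(0,1)^d$, every $\bm m$ and every maximizer, $\hat f\le e^{2d}\tilde f$.
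\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that $|g_0-f|\le\epsilon f$ for some $g_0\in\F$ and $0\le\epsilon\le1/2$. Let $M=\sup f$, which is finite because $f\le2g_0$.
\begin{itemize}
\item[(i)] With a constant $C_d$ depending only on $d$,
\[
\E\|\hat f-f\|^2\le C_dM\Big(\epsilon^2+\frac Jn\Big).
\]
\item[(ii)] If $f\ge\delta>0$, then $\E D^2(\hat f)\le C_d(M/\delta)(\epsilon^2+J/n)$.
\item[(iii)] If $f\ge\delta>0$ and $J\le n/\log^2n$, then with probability at least $1-2n^{-2}$ every maximizer satisfies
\[
D^2(\hat f)\le C(d,M,\delta)\Big(\epsilon^2+\frac{J+\log n}n\Big).
\]
\end{itemize}
\end{theorem}

If all $m_j\asymp\rho_n^{-1/k}$, then $m_0^{-k}\asymp J/n\asymp\rho_n$. Theorem \ref{thm:upper} and the Borel--Cantelli lemma therefore give the corrected form of (a)--(c).

\begin{corollary}\label{cor}
Assume (A.1) and let $m_j\asymp\{n/(\log n)^{d/2}\}^{2/(2k+d)}$ for all $j$. Then $\E\|\hat f-f\|^2=\mathcal O(\rho_n)$. If also $\inf f>0$, then $\E D^2(\hat f)=\mathcal O(\rho_n)$, and $D^2(\hat f)=\mathcal O(\rho_n)$ with probability one.
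\end{corollary}

\begin{rem}
By Theorem \ref{thm:lower}, none of these three rates can be improved to $o(\rho_n)$. By Proposition \ref{prop:inf}, the positivity condition cannot be dropped from the bound on $\E D^2(\hat f)$.
\end{rem}

\begin{rem}
The nearly parametric rate survives for small models. If $\inf f>0$, $K=\mathcal O(\log n)$ and $\epsilon^2=\mathcal O(\log n/n)$, then Theorem \ref{thm:upper} gives (a)--(c) up to constant factors. If $f\in\F$ and $\bm m$ is fixed, part (i) gives the rate $1/n$.
\end{rem}

\section{Concluding Remarks}\label{sec:remarks}
The Bernstein polynomial model does not escape the usual dependence of the rate on smoothness and dimension. With suitable degrees, however, its ML estimate is rate optimal under (A.1), including the logarithmic factor. The reason is that a model of degree $m$ in each variable has about $m^d$ weights but at most a constant times $(m\log n)^{d/2}$ effective parameters. Our upper bounds concern nonrandom degrees, and the choice in Corollary \ref{cor} depends on $k$. We have not determined whether the change-point choice of degrees in \cite{Guan,WG} attains $\rho_n$.

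\begin{thebibliography}{99}\small
\bibitem{Vitale} Vitale RA. A Bernstein polynomial approach to density function estimation. In: Statistical inference and related topics, Vol.~2. Academic Press; 1975. p.~87--99.
\bibitem{Ghosal} Ghosal S. Convergence rates for density estimation with Bernstein polynomials. Ann Statist. 2001;29:1264--1280.
\bibitem{KV} Kruijer W, van der Vaart AW. Posterior convergence rates for Dirichlet mixtures of beta densities. J Statist Plann Inference. 2008;138:1981--1992.
\bibitem{Rousseau} Rousseau J. Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. Ann Statist. 2010;38:146--180.
\bibitem{Guan} Guan Z. Efficient and robust density estimation using Bernstein type polynomials. J Nonparametr Stat. 2016;28:250--271.
\bibitem{WG} Wang T, Guan Z. Bernstein polynomial model for nonparametric multivariate density. arXiv:1901.07515; 2019.
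\bibitem{Lindsay} Lindsay BG. The geometry of mixture likelihoods: a general theory. Ann Statist. 1983;11:86--94.
\bibitem{vdG} van de Geer S. Empirical processes in M-estimation. Cambridge University Press; 2000.
\bibitem{KL} Koren T, Levy KY. Fast rates for exp-concave empirical risk minimization. In: Advances in Neural Information Processing Systems 28; 2015.
\bibitem{GS} Gonen A, Shalev-Shwartz S. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. arXiv:1601.04011; 2016.
\bibitem{AG} Agarwal N, Gonen A. Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268; 2018.
\bibitem{GV} Ghosal S, van der Vaart AW. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann Statist. 2001;29:1233--1263.
\bibitem{CLMQZ} Compton S, Lugosi G, Mourtada J, Qian J, Zhivotovskiy N. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142; 2026.
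\bibitem{WL} Wang X, Li Z. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728; 2026.
\bibitem{Tsybakov} Tsybakov AB. Introduction to nonparametric estimation. Springer; 2009.
\bibitem{Derriennic} Derriennic MM. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. J Approx Theory. 1981;31:325--343.
\bibitem{BX} Berens H, Xu Y. On Bernstein--Durrmeyer polynomials with Jacobi weights. In: Approximation theory and functional analysis. Academic Press; 1991. p.~25--46.
\bibitem{Lorentz} Lorentz GG. Approximation of functions. Holt, Rinehart and Winston; 1966.
\bibitem{BLM} Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford University Press; 2013.
\bibitem{LT} Ledoux M, Talagrand M. Probability in Banach spaces. Springer; 1991.
\end{thebibliography}

\appendix
\section{Mathematical Preparation}
The first two lemmas serve the upper bound and the last two serve the lower bound.

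\begin{lemma}\label{lem:dim}
If $J\le n$, there is a linear space $V$ of polynomials with $\dim V\le4^dJ$ such that every $g\in\F$ is within $2^dn^{-4}$ of $V$ in the supremum norm.
\end{lemma}
\begin{proof}
Put $t=\sin^2(\theta/2)$. Then $b_{mi}(t)$ is an even trigonometric polynomial of degree $m$ in $\theta$, and $\cos l\theta$ is a polynomial of degree $|l|$ in $t$. On the line $\operatorname{Im}\theta=y$ we have $|t|+|1-t|=\cosh y$, so $|b_{mi}(t)|\le(\cosh y)^m\le e^{my^2/2}$. Shifting the Fourier integral to $|y|=|l|/m$ bounds the $l$th Fourier coefficient by $e^{-l^2/(2m)}$.

Thus $g$ is a sum of at most $2^dK$ terms $c_{\bm l}\prod_j\cos l_j\theta_j$, where $|l_j|\le m_j$ and $|c_{\bm l}|\le K\prod_je^{-l_j^2/(2m_j)}$. Delete the terms in which some $|l_j|>4\sqrt{m_j\log n}$. Since $K\le J^2\le n^2$, the error is at most $2^dK^2n^{-8}\le2^dn^{-4}$. The remaining products of cosines span a space of dimension at most $4^dJ$.
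\end{proof}

\begin{lemma}\label{lem:var}
If $f\le M$ and $U=\tilde f-\E\tilde f$, then $\E\tilde f\le M$ and $\E\|U\|^2\le M\sqrt K/n$.
\end{lemma}
\begin{proof}
The first claim follows from $P\beta_{\bm i}\le M$. By convexity $U^2\le\sum_{\bm i}(P_n\beta_{\bm i}-P\beta_{\bm i})^2b_{\bm i}$. Hence $\E\|U\|^2\le M(nK)^{-1}\sum_{\bm i}\int\beta_{\bm i}^2=(M/n)\prod_j\tau_{m_j}$, where
\[
\tau_m=(m+1)\sum_{i=0}^m\int_0^1b_{mi}^2
=\frac{m!(m+1)!}{(2m+1)!}\sum_{i=0}^m\binom{2i}i\binom{2m-2i}{m-i}
=\frac{4^m\,m!(m+1)!}{(2m+1)!}.
\]
Since $\tau_0=1$ and $\tau_m/\tau_{m-1}=(2m+2)/(2m+1)\le\sqrt{(m+1)/m}$, we have $\tau_m\le\sqrt{m+1}$.
\end{proof}

Below, $Tw=\sum_{\bm i}b_{\bm i}\int\beta_{\bm i}w$ is the Bernstein--Durrmeyer operator.

\begin{lemma}\label{lem:coef}
If $v$ is a polynomial of degree at most $L$ in each variable and $m_0\ge2L$, then $v=\sum_{\bm i}c_{\bm i}b_{\bm i}$ with $|c_{\bm i}|\le e^{4dL^2/m_0}\|v\|_\infty$.
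\end{lemma}
\begin{proof}
First let $d=1$. The Legendre polynomial of degree $l\le m$ on $[0,1]$ is an eigenfunction of $\mathcal Lq=-\{t(1-t)q'\}'$ with eigenvalue $l(l+1)$. By \cite{Derriennic} it is also an eigenfunction of $T$, with eigenvalue
\[
\frac{m!(m+1)!}{(m-l)!(m+l+1)!}=\prod_{s>m}\Big\{1-\frac{l(l+1)}{s(s+1)}\Big\}.
\]
The product telescopes; this way of relating $T$ to $\mathcal L$ goes back to \cite{BX}. Hence, on polynomials of degree at most $L$,
\[
T^{-1}=\prod_{s>m}\Big\{I-\frac{\mathcal L}{s(s+1)}\Big\}^{-1}.
\]
With $Q(\theta)=q(\sin^2(\theta/2))$ we have $\mathcal Lq=-Q''-(\frac12-t)q'$. The inequalities of Bernstein and Markov \cite{Lorentz} state that $\|Q''\|_\infty\le L^2\|q\|_\infty$ and $\|q'\|_\infty\le2L^2\|q\|_\infty$. So $\mathcal L$ has operator norm at most $2L^2$ for the supremum norm. By the Neumann series and the bound $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, the norm of $T^{-1}$ is at most $e^{4L^2/(m+1)}$.

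For general $d$, invert in one variable at a time. This gives $v=Tq$ with $\|q\|_\infty\le e^{4dL^2/m_0}\|v\|_\infty$. Take $c_{\bm i}=\int\beta_{\bm i}q$.
\end{proof}

\begin{lemma}\label{lem:pack}
There are a positive integer $\kappa$ and a number $\gamma>0$, depending only on $d$, with the following property. For every integer $R\ge8$ there is a finite set of at least $2^{R^d/8}$ polynomials $v$, of degree at most $\kappa R$ in each variable, with $\int v=0$, $\|v\|_\infty\le1$, and mutual $L^2$ distances at least $2\gamma$.
\end{lemma}
\begin{proof}
Divide the unit cube into $R^d$ equal cubes, and let $u=\pm\prod_j\sin(2\pi Rt_j)$ with one sign for each cube. Then $\int u=0$, $|u|\le1$, and $u$ is $2\pi R$-Lipschitz in each variable. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, there are at least $2^{R^d/8}$ sign patterns, any two of which differ in at least $R^d/8$ places. The corresponding functions have mutual distances at least $8\gamma:=2^{-(d+1)/2}$.

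By Jackson's theorem \cite{Lorentz}, a function that is $\Lambda$-Lipschitz in each variable is uniformly within $c_d\Lambda/L$ of a polynomial of degree at most $L$ in each variable. Take $L=\kappa R$ with $\kappa\ge2\pi c_d/\gamma$. For each $u$ we get a polynomial $q$ with $\|q-u\|_\infty\le\gamma$, and the polynomials $v=(q-\int q)/2$ have the stated properties.
\end{proof}

\section{Proofs of Proposition \ref{prop:inf} and Theorem \ref{thm:lower}}
\begin{proof}[Proof of Proposition \ref{prop:inf}]
We have $2t_1=\sum_{\bm i}(2i_1/m_1)b_{\bm i}(\bm t)$, so $f\in\F$. With positive probability all observations lie in $\prod_j(0,1/(m_j+1))$. On this box $\beta_{\bm0}>\beta_{\bm i}$ for all $\bm i\ne\bm0$, because $b_{m,i+1}(t)/b_{mi}(t)\le mt/(1-t)<1$ when $0<t<1/(m+1)$. On that event $\hat f=\beta_{\bm0}$, and $D^2(\hat f)=\int\beta_{\bm0}^2/(2t_1)-1=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
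Put
\[
\mu_s=2^s,\qquad a_s=\mu_s^{-k/2},\qquad
R_s=\Big\lfloor\kappa^{-1}\sqrt{k\mu_s\log\mu_s/(16d)}\Big\rfloor.
\]
Choose $s_0$ so that $\sum_{s\ge s_0}\mu_s^{-k/4}\le1/2$, and so that $R_s\ge8$ and $2\kappa R_s\le\mu_s$ for $s\ge s_0$. Let $\Omega_s$ be the set in Lemma \ref{lem:pack} with $R=R_s$. Consider the functions
\[
f=1+\sum_{s\ge s_0}a_sv_s,\qquad v_s\in\Omega_s .
\]
Each is a density with values in $[1/2,3/2]$.

To verify (A.1), let $g_0$ be the partial sum that keeps $1$ and the terms with $\mu_s\le m_0$. By Lemma \ref{lem:coef}, the coefficients of such a term in the basis $(b_{\bm i})$ are at most $a_s\mu_s^{k/4}=\mu_s^{-k/4}$ in absolute value. So $g_0$ has positive coefficients and integral $1$, and hence $g_0\in\F$. Moreover,
\[
|g_0-f|\le\sum_{\mu_s>m_0}a_s\le\frac{2m_0^{-k/2}}{1-2^{-k/2}}\,f .
\]

Now draw the $v_s$ independently and uniformly from the sets $\Omega_s$, and let $n_s=\lfloor R_s^d/(400a_s^2)\rfloor$. Condition on all $v_r$ with $r\ne s$. Any two of the $|\Omega_s|$ remaining candidates $f,f'$ are at distance at least $2\gamma a_s$. Their Kullback--Leibler divergence is at most $\int(f-f')^2/f'\le8a_s^2$. By Fano's inequality, any rule for identifying $v_s$ from $n_s$ observations errs with probability at least
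\[
1-\frac{8n_sa_s^2+\log2}{\log|\Omega_s|}\ \ge\ 1-\frac{R_s^d/50+\log2}{(R_s^d/8)\log2}\ \ge\ \frac12
\]
for large $s$. The candidate nearest to $\check f_{n_s}$ is the true one whenever $\|\check f_{n_s}-f\|<\gamma a_s$. Therefore $\pi_s(f)=\Pr_f(\|\check f_{n_s}-f\|\ge\gamma a_s)$ has average at least $1/2$ over the random $f$.

By Fatou's lemma applied to $1-\pi_s$, the average of $\limsup_s\pi_s(f)$ is also at least $1/2$. So $\limsup_s\pi_s(f)\ge1/2$ for some $f$. Finally, $n_s\asymp\mu_s^{k+d/2}(\log\mu_s)^{d/2}$ gives $a_s^2\asymp\rho_{n_s}$, with constants depending only on $d$ and $k$.
\end{proof}

\section{Proof of Lemma \ref{lem:dom}}
By (\ref{eq:foc}) the numbers $P_n(\beta_{\bm i}/\hat f)$ are at most $1$, and their average with weights $\hat p(\bm i)$ equals $1$. So whenever $\hat p(\bm i)>0$, the formula $\nu_{\bm i}u=P_n(u\beta_{\bm i}/\hat f)$ defines a probability measure. Also $P_n=\sum_{\bm i}\hat p(\bm i)\nu_{\bm i}$. Write $\bm i/\bm m=(i_1/m_1,\ldots,i_d/m_d)$. For these $\bm i$ we prove
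\begin{equation}\label{eq:two}
\nu_{\bm i}b_{\bm l}\ge e^{-d}b_{\bm l}(\bm i/\bm m)\quad\text{for all }\bm l,
\qquad\text{and}\qquad
\sum_{\bm l}b_{\bm l}(\bm i/\bm m)\beta_{\bm l}\ge e^{-d}\beta_{\bm i}.
\end{equation}
The lemma follows, since then $\tilde f=\sum_{\bm i}\hat p(\bm i)\sum_{\bm l}(\nu_{\bm i}b_{\bm l})\beta_{\bm l}\ge e^{-2d}\hat f$.

For the first inequality, let $x$ denote the $j$th coordinate, and put $m=m_j$ and $i=i_j$. If $i\ge1$, the identity
\[
i\,b_{mi}(x)/x=i\,b_{mi}(x)+(m-i+1)\,b_{m,i-1}(x)
\]
and (\ref{eq:foc}) give $i\,\nu_{\bm i}(1/x)\le m+1$. By Jensen's inequality $\exp(\nu_{\bm i}\log x)\ge i/(m+1)$, which is also true for $i=0$. By symmetry $\exp\{\nu_{\bm i}\log(1-x)\}\ge(m-i)/(m+1)$. Hence
\[
\exp\{\nu_{\bm i}\log b_{ml}(x)\}\ge\Big(\frac m{m+1}\Big)^mb_{ml}(i/m)\ge e^{-1}b_{ml}(i/m).
\]
Multiply over the coordinates and use $\nu_{\bm i}b_{\bm l}\ge\exp(\nu_{\bm i}\log b_{\bm l})$.

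The second inequality in (\ref{eq:two}) factorizes over the coordinates. It suffices to show that $\E b_{mY}(t)\ge e^{-1}b_{mi}(t)$ for $0<t<1$, where $Y$ is binomial$(m,i/m)$. This is trivial for $i=0$ and $i=m$, so let $0<i<m$. For integers $y\ge0$,
\begin{equation}\label{eq:fact}
\log(y!/i!)\le(y-i)\log i+(y-i)^2/i .
\end{equation}
Indeed, the left side is at most $(y-i)\log y$ if $y\ge i$, and at most $-\int_y^i\log u\,du$ if $y<i$. In both cases $\log(y/i)\le(y-i)/i$ gives (\ref{eq:fact}). Apply (\ref{eq:fact}) to the pairs $(Y,i)$ and $(m-Y,m-i)$. Since $Y$ has mean $i$ and variance $i(m-i)/m$,
\[
\E\log\frac{b_{mY}(t)}{b_{mi}(t)}=-\E\log\frac{Y!\,(m-Y)!}{i!\,(m-i)!}
\ge-\frac{i(m-i)}m\Big(\frac1i+\frac1{m-i}\Big)=-1 .
\]
Jensen's inequality completes the proof.\qed

\section{Proof of Theorem \ref{thm:upper}}
Since $\|g_0-f\|^2\le\epsilon^2\int f^2\le M\epsilon^2$, it is enough to bound $\|\hat f-g_0\|$. For $g\in\F$ put
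\[
\psi_g=\frac{g-g_0}{g+g_0},\qquad \Delta(g)=\int\frac{(g-g_0)^2}{g+g_0}\le2 .
\]
The pointwise inequality $\psi_g\ge(1-g_0/g)/2$ and (\ref{eq:foc}) give
\begin{equation}\label{eq:basic}
P_n\psi_{\hat f}\ge0 .
\end{equation}
Next, $\int g_0\psi_g=-\Delta(g)/2$ and $\int g_0\psi_g^2\le\Delta(g)$. As $|f-g_0|\le2\epsilon g_0$, the Cauchy--Schwarz inequality yields $P\psi_g\le-\Delta(g)/2+2\epsilon\sqrt{\Delta(g)}\le-\Delta(g)/4+4\epsilon^2$. That is,
\begin{equation}\label{eq:delta}
\Delta(g)\le16\epsilon^2-4P\psi_g .
\end{equation}
Let $B=e^{2d}M$, so that $g_0\le B$. Where $g\le2B$ we have $g+g_0\le3B$. Elsewhere $0\le g-g_0\le2(g-B)$. Hence
\begin{equation}\label{eq:l2}
\|g-g_0\|^2\le3B\Delta(g)+4\|(g-B)_+\|^2 .
\end{equation}
Finally, Lemmas \ref{lem:dom} and \ref{lem:var} give
\begin{equation}\label{eq:peak}
(\hat f-B)_+\le e^{2d}|U|,\qquad \E\|U\|^2\le MJ/n .
\end{equation}

\subsection*{Parts (i) and (ii)}
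Part (ii) follows from (i) because $D^2(\hat f)\le\|\hat f-f\|^2/\delta$. By (\ref{eq:l2}) and (\ref{eq:peak}), part (i) follows from
\begin{equation}\label{eq:goal}
\E\Delta(\hat f)\le16\epsilon^2+4^{d+3}J/n .
\end{equation}
This is trivial if $J>n$, so let $J\le n$.

Take $N=n+1$ observations. Let $h$ be an ML estimate from all of them, and let $h_i$ be the estimate $\hat f$ computed without $\bm x_i$. Fix $i$ and put
\[
r_j=h_i(\bm x_j)/h(\bm x_j)>0,\qquad \bm z=(r_j-1)_{j=1}^N,\qquad s_i=1-r_i .
\]
Condition (\ref{eq:foc}) for $h$ and for $h_i$ gives $\sum_jr_j\le N$ and $\sum_{j\ne i}1/r_j\le N-1$. Adding these,
\[
\sum_{j\ne i}\frac{(r_j-1)^2}{r_j}\le s_i\le1 .
\]
Thus $s_i\ge0$ and all $r_j\le3$. It follows that $\|\bm z\|^2\le3s_i+s_i^2\le4s_i$.

With $V$ as in Lemma \ref{lem:dim}, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto
\[
\big\{\big(v(\bm x_j)/h(\bm x_j)\big)_{j=1}^N:\ v\in V\big\}.
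\]
It does not depend on $i$, and its trace is at most $4^dJ$. Condition (\ref{eq:foc}) with $g=1$ gives $h(\bm x_j)\ge1/N$. Since $h_i-h$ is uniformly within $2^{d+1}n^{-4}$ of $V$, and $n\ge3$,
\[
\|\bm z-\Pi\bm z\|\le2^{d+1}N^{3/2}n^{-4}\le\eta:=2^{d+1}/N .
\]
Consequently
\[
s_i=|z_i|\le|(\Pi\bm z)_i|+\eta\le\sqrt{\Pi_{ii}}\,\|\bm z\|+\eta
\le2\sqrt{\Pi_{ii}s_i}+\eta\le2\Pi_{ii}+\frac{s_i}2+\eta .
\]
Summing over $i$ gives $\sum_is_i\le4^{d+1}J+2^{d+2}\le2\cdot4^{d+1}J$.

Now $\psi_g=2g/(g+g_0)-1$ and $h_i(\bm x_i)=(1-s_i)h(\bm x_i)$, so $\psi_{h_i}(\bm x_i)\ge\psi_h(\bm x_i)-2s_i$. By (\ref{eq:basic}) for $h$,
\[
\sum_{i=1}^N\psi_{h_i}(\bm x_i)\ge-4^{d+2}J .
\]
Each $h_i$ is independent of $\bm x_i$ and distributed as $\hat f$, so the left side has expectation $N\,\E P\psi_{\hat f}$. Together with (\ref{eq:delta}) this proves (\ref{eq:goal}).\qed

\subsection*{Part (iii)}
Only this part uses empirical process inequalities. We need two standard ones. Let $\mathcal U$ be a uniformly bounded class of functions that is separable in the supremum norm.
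\begin{itemize}
\item Talagrand's inequality \cite[Theorem 12.5]{BLM}. Suppose $|u|\le b$ and $Pu^2\le\sigma^2$ on $\mathcal U$, and let $Z=\sup_{\mathcal U}|(P_n-P)u|$. Then, with probability at least $1-e^{-x}$, $Z$ is at most an absolute constant times $\E Z+\sigma\sqrt{x/n}+bx/n$.
\item Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}. If $\varphi$ is $2$-Lipschitz with $\varphi(0)=0$, and $\xi_i$ are independent random signs, then
\[
\E\sup_{\mathcal U}|(P_n-P)\varphi(u)|\le8\,\E\sup_{\mathcal U}\Big|\frac1n\sum_i\xi_iu(\bm x_i)\Big| .
\]
\end{itemize}
Take $x=2\log n$ and $r^2=\epsilon^2+(J+\log n)/n$. Constants $C$ depend only on $d$, $M$ and $\delta$.

First, $\|U\|=\sup_{\|w\|\le1}|(P_n-P)Tw|$. For $\|w\|\le1$, Jensen's inequality gives $(Tw)^2\le T(w^2)\le K\le J^2$, and $P(Tw)^2\le M\int T(w^2)\le M$. By assumption $J\log n/n\le\sqrt{J/n}$. So (\ref{eq:peak}) and Talagrand's inequality show that, with probability at least $1-n^{-2}$,
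\begin{equation}\label{eq:e1}
\|U\|\le Cr .
\end{equation}

Second, let $A\ge1$ and $\mathcal G=\{g\in\F:\|g-g_0\|\le Ar\}$. We have $\psi_g=\varphi\{(g-g_0)/g_0\}$, where $\varphi(u)=u/(2+u)$ is $2$-Lipschitz on $[-1,\infty)$ and $g_0\ge\delta/2$. For $g\in\mathcal G$, Lemma \ref{lem:dim} puts $g-g_0$ uniformly within $2^{d+1}n^{-4}$ of some $v\in V$ with $\|v\|\le CAr$. Expand $v$ in an orthonormal basis $(\phi_l)$ of $V$. Contraction and the Cauchy--Schwarz inequality give
\[
\E\sup_{\mathcal G}|(P_n-P)\psi_g|\le CAr\Big\{\frac1n\sum_lP(\phi_l/g_0)^2\Big\}^{1/2}+Cn^{-4}\le CAr^2 .
\]
Also $|\psi_g|\le1$ and $P\psi_g^2\le CA^2r^2$ on $\mathcal G$. So, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:e2}
\sup_{\mathcal G}|(P_n-P)\psi_g|\le CAr^2 .
\end{equation}

Suppose that (\ref{eq:e1}) and (\ref{eq:e2}) hold and that some maximizer has $\|\hat f-g_0\|>Ar$. Choose $g$ on the segment from $g_0$ to $\hat f$ with $\|g-g_0\|=Ar$. Since $\psi_g$ is concave in $g$ and $\psi_{g_0}=0$, (\ref{eq:basic}) gives $P_n\psi_g\ge0$. Then (\ref{eq:delta}) and (\ref{eq:e2}) give $\Delta(g)\le CAr^2$. Also $(g-B)_+\le(\hat f-B)_+$ because $g_0\le B$. By (\ref{eq:l2}), (\ref{eq:peak}) and (\ref{eq:e1}) we obtain $A^2r^2\le CAr^2$, which is impossible once $A$ is fixed larger than $C$.

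Hence, with probability at least $1-2n^{-2}$, every maximizer satisfies $\|\hat f-g_0\|\le Ar$, and so $D^2(\hat f)\le2(A^2+M)r^2/\delta$.\qed

\end{document}
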